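# The Price of Delay-Independent Step-Sizes: Near-Tight Rates for the Asynchronous Decentralized Proximal Bundle Method under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decentralized proximal bundle method (DPBM), which contains proximal decentralized gradient descent, can run asynchronously with step-sizes that ignore the delays. Its known rates require every local cost to be strongly convex. We determine its worst-case rate, up to polylogarithmic factors in the number $n$ of nodes, when the local costs are only convex and the penalized problem that it solves grows quadratically around a unique minimizer. Let $1/\lambda$ be the condition number governing the synchronous method, and let $\nu$ be the spectral gap of the effective averaging matrix. For a common step-size equal to a fixed fraction of its admissible limit, we prove linear convergence at rate $\Omega(\lambda\max\{\lambda,\nu\}/\log^2 n)$ per epoch, for every delay pattern and every bundle model. We then construct smooth instances that match this rate up to polylogarithmic factors, however many cuts are stored. Asynchrony can therefore essentially square the condition number. The instances have quasi-polynomially many nodes, exponentially large dimension and delays, and out-of-order messages. On the same instances, a much shorter delay-dependent step-size recovers the synchronous rate.

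## I. Introduction

Decentralized gradient descent (DGD) [3] and its proximal version Prox-DGD [4] have an unusual property. They converge with outdated neighbor information even if the step-size is chosen without regard to the delays [2]. Zhu, Tian, and Wu [1] extended this property to DPBM, in which each node replaces the linearization of its cost by a model built from past function values and gradients. They argue that historical information accelerates the method, and that delay-independent step-sizes are preferable to delay-dependent ones because they are less conservative.

The rates in [1], [2] assume that *each* local cost is strongly convex. Every update is then a contraction in a block maximum norm, and the guarantee for an asynchronous epoch equals that for a synchronous iteration. This assumption fails when a node has fewer samples than features, and in feasibility problems. Synchronous methods still converge linearly on many such problems, because the nodes supply the curvature jointly. For the asynchronous methods, [1], [2] give only convergence under bounded delays, with no rate.

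Other results do not close this gap. The classical theory of totally asynchronous iterations relies mainly on maximum-norm contraction or monotonicity [5], and its extension to nonexpansive maps is qualitative [6]. Linear rates under error bounds or growth conditions use step-sizes that shrink with a delay bound [7], [8]. The decentralized rates in [9] need local strong convexity and local delay bounds. Recent work shows that delay-independent step-sizes cost nothing in oracle complexity for asynchronous SGD [10] and combines bundle models with EXTRA [11], but neither addresses asynchronous DPBM.

This paper makes three contributions. All assume convex local costs and quadratic growth of the penalized problem around a unique minimizer. The rates below are for a common step-size that is a fixed fraction of its admissible limit.

1) We prove that the asynchronous DPBM converges linearly in the number of epochs, even with unbounded delays. The synchronous rate is $\Omega(\lambda)$, and the asynchronous rate is $\Omega(\lambda\max\{\lambda,\nu\}/\log^2 n)$. Non-smooth terms and constraints may differ between nodes. For smooth costs and sufficiently short, still delay-independent, steps, the rate is $\Omega(\lambda)$.

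2) We prove that the general rate is tight up to polylogarithmic factors, for every choice of bundle model. In particular, it can be about $\lambda^2$ on a smooth, strongly convex penalized problem. The construction uses quasi-polynomially many nodes, exponentially large dimension and delays, and out-of-order messages, all of which the model of [1] permits.

3) We show that on the same problem and the same schedule, dividing the step-size by a multiple of the delay bound restores the rate $\Omega(\lambda)$. Delay-independent step-sizes can thus be slower than delay-dependent ones by almost a factor of the condition number.

### Paper Organization and Notation

Section II describes the problem and the method. Section III states the results, and Section IV concludes. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and $\operatorname{prox}_f(x)=\arg\min_z f(z)+\frac12\|z-x\|^2$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. For a random vector, $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$.

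## II. Problem Formulation

### A. Decentralized Optimization

Consider a connected undirected network with node set $\mathcal V$, $|\mathcal V|=n\ge2$. Node $i$ has neighbors $\mathcal N_i$ and a cost $\phi_i=f_i+h_i$ on $\mathbb R^d$. Let $W$ be symmetric and doubly stochastic, with $w_{ij}>0$ exactly when $j\in\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. For a parameter $\alpha>0$, Prox-DGD and DPBM minimize the penalized function

$$P(\mathbf x)=\sum_i\phi_i(x_i)+\frac1{4\alpha}\sum_{i,j}w_{ij}\|x_i-x_j\|^2 .$$

See [2] for its relation to the exact consensus problem.

**Assumption 1.** Each $f_i$ is convex and differentiable. Each $h_i$ is proper, closed, and convex.

### B. Asynchronous DPBM

A *schedule* specifies the set $\mathcal K_i$ of iterations at which node $i$ updates, and the indices $s_{ij}^k\in\{0,\dots,k\}$ of the values it reads, with $s_{ii}^k=k$. For $k\in\mathcal K_i$, the update of [1] is

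$$x_i^{k+1}=\arg\min_x\ m_i^k(x)+h_i(x)+\frac{\|x-x_i^k\|^2}{2\gamma_i}+\frac1\alpha\Big\langle\sum_{j\in\mathcal N_i}w_{ij}\big(x_i^k-x_j^{s_{ij}^k}\big),x\Big\rangle. \tag{1}$$

Otherwise $x_i^{k+1}=x_i^k$.

**Assumption 2.** Each model $m_i^k$ is convex, and for some $\beta_i\ge0$,
$$m_i^k(x)\le f_i(x)\le m_i^k(x)+\tfrac{\beta_i}2\|x-x_i^k\|^2\quad\text{for all }x.$$

For $\beta_i$-smooth $f_i$, this covers the linearization, the four bundle models of [1] with any memory, and the exact model $m_i^k=f_i$.

**Assumption 3.** The step-sizes are positive, and $\gamma_i\big(\beta_i+\frac{1-w_{ii}}\alpha\big)\le1-\sigma$ for all $i$ and some $\sigma\in(0,1)$.

This is the delay-independent range of [1], with the margin $\sigma$ made explicit. Define

$$\hat w_{ij}=\frac{\gamma_iw_{ij}}\alpha\ \ (j\ne i),\qquad \hat w_{ii}=1-\sum_{j\ne i}\hat w_{ij},\qquad \pi_i=\frac{1/\gamma_i}{\sum_j1/\gamma_j},\qquad \Lambda=1+\ln\frac1{\min_i\pi_i}.$$

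The matrix $\hat W$ is stochastic, $\pi_i\hat w_{ij}=\pi_j\hat w_{ji}$, and $\hat w_{ii}\ge\gamma_i\beta_i+\sigma$. Let $\nu\in(0,1]$ be any number such that all eigenvalues of $\hat W$, except the simple eigenvalue $1$, have modulus at most $1-\nu$. For a common step-size, $\Lambda=1+\ln n$.

**Assumption 4 (quadratic growth).** $P$ has a unique minimizer $\mathbf x^\star$. With $R=\max_i\|x_i^0-x_i^\star\|$, there is $\lambda\in(0,1]$ such that
$$P(\mathbf x)-P(\mathbf x^\star)\ge\frac\lambda2\sum_i\frac{\|x_i-x_i^\star\|^2}{\gamma_i}\qquad\text{whenever }\max_i\|x_i-x_i^\star\|\le R .$$

If $P$ is $\mu$-strongly convex and $\gamma_i=\gamma$, one can take $\lambda=\min\{1,\gamma\mu\}$. For example, $P$ is strongly convex if each $f_i(x)-\frac12x^TH_ix$ is convex, where $H_i\succeq0$ and $\sum_iH_i\succ0$. By standard error bounds [12], Assumption 4 also holds for lasso, polyhedral feasibility, and $\ell_1$-regularized logistic regression, whenever the minimizer is unique.

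### C. Epochs

The *epoch count* of an iterate is defined by $\tau_i^0=0$ and

$$\tau_i^{k+1}=1+\min_{j\in\bar{\mathcal N}_i}\tau_j^{s_{ij}^k}\ \ (k\in\mathcal K_i),\qquad \tau_i^{k+1}=\tau_i^k\ \ (k\notin\mathcal K_i).$$

Under *total asynchrony*, each $\mathcal K_i$ is infinite and $s_{ij}^k\to\infty$. Induction then gives $\tau_i^k\to\infty$.

Under *partial asynchrony*, each node updates in every $B+1$ consecutive iterations and $s_{ij}^k\ge k-D$. Induction then gives $\tau_i^k\ge\lfloor k/(B+D+1)\rfloor$, the exponent used in [1]. The synchronous case is $B=D=0$.

## III. Convergence Analysis

We first record the synchronous rate, which serves as the benchmark.

**Lemma 1.** *Under Assumptions 1–4, the synchronous iterates satisfy $\sum_i\pi_i\|x_i^k-x_i^\star\|^2\le(1+\sigma\lambda)^{-k}R^2$.*

*Proof.* See Appendix A.

### A. Upper Bound

**Theorem 1.** *Suppose that Assumptions 1–4 hold. For every schedule and all $i,k$, the following hold.*

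*1) With $S=\lceil32\Lambda/(\sigma\max\{\lambda,\nu\})\rceil$,*
$$\|x_i^k-x_i^\star\|^2\le\Big(1+\frac{\sigma^2\lambda}{132\Lambda}\Big)^{-\lfloor\tau_i^k/S\rfloor}R^2 .$$

*2) Suppose also that, for every $j$, $h_j\equiv0$, $f_j$ is $\beta_j$-smooth, and $\gamma_j\beta_j\le\nu/\Lambda$. With $S'=\lceil\Lambda/\nu\rceil$,*
$$\|x_i^k-x_i^\star\|^2\le\Big(1+\frac{\sigma^2\lambda S'}{200}\Big)^{-\lfloor\tau_i^k/(2S')\rfloor}R^2 .$$

*Proof.* See Appendix B.

For fixed $\sigma$, part 1) gives the rate $\Omega(\lambda\max\{\lambda,\nu\}/\Lambda^2)$ per epoch, and part 2) gives $\Omega(\lambda)$. Neither involves the delays.

**Remark 1.** A single update need not contract the error. The proof traces an iterate backward through the values from which it was computed. The visited nodes form a Markov chain with kernel $\hat W$, whatever the schedule. If little error is dissipated along this chain, conditional means of the visited errors violate quadratic growth. Backward weights have been used for constrained consensus [13]. Controlling the gradient of a heat kernel by its entropy [14] and truncating at all levels [15] are also known techniques. Here they make the dependence on $n$ logarithmic.

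### B. Lower Bound

**Theorem 2.** *There is an absolute constant $T_0$ with the following property. For all integers $L\ge T\ge T_0$, there exist a network, a matrix $W$, a parameter $\alpha$, convex $\beta$-smooth costs $f_i$ with $h_i\equiv0$, initial points with $R=1$, and a common step-size such that:*

*1) Assumptions 3 and 4 hold with $\beta_i=\beta$ and $\sigma=\frac12$, and one can take*
$$\lambda=\frac1{L\ln^{13}L},\qquad \nu=\frac1{T\ln^9L}.$$
*Moreover, $\ln^6L\le\ln n\le\ln^8L$. If $L=T$, then $P$ is $(\lambda/\gamma)$-strongly convex.*

*2) There is a partially asynchronous schedule with $B=0$ such that, for all models satisfying Assumption 2,*
$$\|x_i^k-x_i^\star\|\ge\frac1n\qquad\text{for some }i\text{ and some }k\ge TL\,(D+1).$$

*Proof.* See Appendix C.

To compare the two theorems, suppose that a bound of the form
$$\|x_i^k-x_i^\star\|^2\le n^c\exp\big(-r\lfloor k/(B+D+1)\rfloor\big)R^2$$
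holds on these instances. Then
$$r\le\frac{(c+2)\ln n}{TL}\le(c+2)\,\lambda\nu\ln^5n .$$
This matches Theorem 1 in the regime $\lambda\le\nu$. The instances with $L=T$ remain admissible for every smaller $\nu$, and they match the rate $\lambda^2$ in the regime $\lambda\ge\nu$. Both comparisons are up to polylogarithmic factors.

**Remark 2.** The schedule is fixed before the models are chosen. No number of stored cuts, and not even the exact model, removes the loss.

**Remark 3.** The construction makes the error turn steadily while its norm barely decreases. Slow turning by projections also underlies the counterexample in [17], where the order of the projections can be chosen. Here the order is a random walk that the schedule cannot control. We use a high-dimensional torus, on which the distance travelled reveals the elapsed time. The weights $\sqrt s$ in the construction come from Bourgain's embedding of trees [16].

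### C. Comparison with Delay-Dependent Step-Sizes

The next result is of a known type [7], [8]. We prove the version needed for bundle models.

**Theorem 3.** *Suppose that Assumptions 1–4 hold, $P(\mathbf x^0)<\infty$, and the schedule is partially asynchronous with $B=0$. If (1) is run with the step-sizes $\gamma_i/(4(D+1))$, then*
$$P(\mathbf x^k)-P(\mathbf x^\star)\le\Big(1-\frac\lambda{40(D+1)}\Big)^k\big(P(\mathbf x^0)-P(\mathbf x^\star)\big).$$

*Proof.* See Appendix D.

**Remark 4.** Take the instance and schedule of Theorem 2 with $T=L$. With the shortened step-size, all errors stay below $1/n$ after $(D+1)L\ln^{O(1)}L$ iterations. With the delay-independent step-size, this takes more than $(D+1)L^2$ iterations.

## IV. Conclusion

Under quadratic growth around a unique minimizer, the asynchronous DPBM converges linearly without any strongly convex local cost. With a common delay-independent step-size, its worst-case slowdown relative to the synchronous guarantee is $\min\{1/\lambda,1/\nu\}$, up to polylogarithmic factors. Historical cuts do not reduce this worst case.

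The lower bound does not claim that such behavior is typical. It remains open whether the same loss occurs with in-order delivery, polynomially bounded delays, or small dimension.

## Appendix

### A. Proof of Lemma 1

Choose $g_i^\star\in\partial\phi_i(x_i^\star)$ with $x_i^\star=\sum_j\hat w_{ij}x_j^\star-\gamma_ig_i^\star$. Write $e_i^k=x_i^k-x_i^\star$ and
$$\psi_i(y)=\gamma_i\big[\phi_i(x_i^\star+y)-\phi_i(x_i^\star)-\langle g_i^\star,y\rangle\big].$$
Each $\psi_i$ is convex and nonnegative, with $\psi_i(0)=0$. Let $\|\mathbf y\|_\pi^2=\sum_i\pi_i\|y_i\|^2$. If $\max_i\|y_i\|\le R$, Assumption 4 gives

$$Q(\mathbf y):=\frac{P(\mathbf x^\star+\mathbf y)-P(\mathbf x^\star)}{\sum_j1/\gamma_j}=\sum_i\pi_i\psi_i(y_i)+\frac14\sum_{i\ne j}\pi_i\hat w_{ij}\|y_i-y_j\|^2\ge\frac\lambda2\|\mathbf y\|_\pi^2 . \tag{2}$$

Fix $k\in\mathcal K_i$, and abbreviate $e^+=e_i^{k+1}$ and $e_j=e_j^{s_{ij}^k}$. Optimality in (1) gives $g\in\partial(m_i^k+h_i)(x_i^{k+1})$ such that
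$$V:=\gamma_i(g-g_i^\star)=\sum_j\hat w_{ij}e_j-e^+ .$$
Therefore

$$2\langle V,e^+\rangle=\sum_j\hat w_{ij}\|e_j\|^2-\|e^+\|^2-\sum_j\hat w_{ij}\|e_j-e^+\|^2 . \tag{3}$$

By Assumption 2, for every $y$,

$$\langle V,e^+-y\rangle\ge\psi_i(e^+)-\psi_i(y)-\tfrac{\gamma_i\beta_i}2\|e^+-e_i\|^2 . \tag{4}$$

Taking $y=0$ and using $\hat w_{ii}-\gamma_i\beta_i\ge\sigma$, we obtain

$$\|e^+\|^2+2\psi_i(e^+)+\sum_{j\ne i}\hat w_{ij}\|e_j-e^+\|^2+\sigma\|e_i-e^+\|^2\le\sum_j\hat w_{ij}\|e_j\|^2 . \tag{5}$$

This is the inequality behind [1, Lemma 3], with the squared differences retained. It implies $\|e_i^k\|\le R$ for all $i,k$.

In the synchronous case, sum (5) with weights $\pi_i$ and use
$$\tfrac12\|e_i^{k+1}-e_j^{k+1}\|^2\le\|e_i^{k+1}-e_j^k\|^2+\|e_j^k-e_j^{k+1}\|^2 .$$
This gives $\|\mathbf e^{k+1}\|_\pi^2+2\sigma Q(\mathbf e^{k+1})\le\|\mathbf e^k\|_\pi^2$. Now apply (2). ∎

### B. Proof of Theorem 1

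**Step 1: The backward walk.** Fix an iterate with epoch count at least $H$ and error of norm $a>0$. Start a walk at this iterate. From an iterate of node $i$, last updated at iteration $k$, move to $x_j^{s_{ij}^k}$ with probability $\hat w_{ij}$. The epoch count drops by at most one per move, so $H$ moves are possible.

Let $J_t$ and $E_t$ be the node and the error after $t$ moves. Then $(J_t)$ is a Markov chain with kernel $\hat W$, and $E_t$ is a function of $J_0,\dots,J_t$. By (5),

$$G_t:=\mathbb E\|E_{t+1}\|^2-\mathbb E\|E_t\|^2\ge2\,\mathbb E\psi_{J_t}(E_t)+\sigma\,\mathbb E\|E_{t+1}-E_t\|^2 . \tag{6}$$

Put $G=\sum_{t<H}G_t=\mathbb E\|E_H\|^2-a^2$. Let $R_m$ be the supremum of the error norms over iterates with epoch count at least $m$. If $G\ge ca^2$ for every starting iterate, then $(1+c)R_{m+H}^2\le R_m^2$. It therefore suffices to bound $G$ from below.

**Step 2: Conditional means.** Let $(Y_t)$ be either $(E_t)$ or its projection onto the ball of radius $a$ about $0$. In both cases $Y_0=E_0$, $\psi_{J_t}(Y_t)\le\psi_{J_t}(E_t)$, and $\|Y_{t+1}-Y_t\|\le\|E_{t+1}-E_t\|$. Define

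$$\rho_j^t=\frac{\mathbb P(J_t=j)}{\pi_j},\qquad u_j^t=\mathbb E[Y_t\mid J_t=j],\qquad U_t=u^t_{J_t}-E_0,\qquad A_t=\mathbb E\|U_{t+1}-U_t\|^2,$$

with $u_j^t=0$ when $\rho_j^t=0$. Jensen's inequality and (6) give

$$\sum_j\pi_j\rho_j^t\psi_j(u_j^t)\le G_t/2 . \tag{7}$$

Given $J_t$, the variables $Y_t$ and $J_{t+1}$ are independent. Hence
$$\mathbb E\langle U_t,U_{t+1}\rangle=\mathbb E\langle Y_t-E_0,U_{t+1}\rangle=\mathbb E\|U_{t+1}\|^2-\mathbb E\langle Y_{t+1}-Y_t,U_{t+1}\rangle .$$
Expanding $A_t$, telescoping, and using $U_0=0$ gives

$$\sum_{t<H}A_t\le2\sum_{t<H}\mathbb E\langle Y_{t+1}-Y_t,U_{t+1}\rangle . \tag{8}$$

Let $\delta=\sqrt{HG/\sigma}$. By (6) and Cauchy–Schwarz, $\sum_{t<H}\|Y_{t+1}-Y_t\|_{L^2}\le\delta$. Thus

$$\|U_t\|_{L^2}\le\delta\quad(t\le H),\qquad\sum_{t<H}A_t\le2\delta^2 . \tag{9}$$

Finally, use $\|u_i^t-u_j^t\|^2\le2\|u_i^t-u_j^{t+1}\|^2+2\|u_j^t-u_j^{t+1}\|^2$, reversibility, and $\hat w_{jj}\ge\sigma$. This yields

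$$\sum_{i\ne j}\pi_i\hat w_{ij}\min\{\rho_i^t,\rho_j^t\}\|u_i^t-u_j^t\|^2\le\frac2\sigma\sum_{i,j}\pi_i\rho_i^t\hat w_{ij}\|u_i^t-u_j^{t+1}\|^2=\frac{2A_t}\sigma . \tag{10}$$

**Step 3: Part 1) when $\lambda\ge\nu$.** Take $H=S$ and the projected process, so that $\|u_j^t\|\le a$. The entropy $\mathcal H_t=\sum_j\pi_j\rho_j^t\ln\rho_j^t$ satisfies $\mathcal H_t\ge0$ and $\mathcal H_0\le\Lambda-1$. Since $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$,

$$\mathcal H_t-\mathcal H_{t+1}=\sum_{i,j}\pi_i\hat w_{ij}\rho_i^t\ln\frac{\rho_i^t}{\rho_j^{t+1}}\ge\sum_{i,j}\pi_i\hat w_{ij}\Big(\sqrt{\rho_i^t}-\sqrt{\rho_j^{t+1}}\Big)^2 .$$

Arguing as in (10),

$$\sum_{i\ne j}\pi_i\hat w_{ij}\Big(\sqrt{\rho_i^t}-\sqrt{\rho_j^t}\Big)^2\le\frac2\sigma(\mathcal H_t-\mathcal H_{t+1}). \tag{11}$$

Fix $t$ and drop it as a superscript. For $s>0$, set $c_j(s)=(1-s/\rho_j)_+$, with $c_j=0$ if $\rho_j=0$, and set $y_j(s)=c_j(s)u_j$. Integration over $s\in(0,\infty)$ gives, for $\rho_i\ge\rho_j$,

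$$\int c_j=\frac{\rho_j}2,\qquad\int c_j^2=\frac{\rho_j}3,\qquad\int(c_i-c_j)^2=\frac{(\rho_i-\rho_j)^2}{3\rho_i}\le\frac43\big(\sqrt{\rho_i}-\sqrt{\rho_j}\big)^2 .$$

Since $y_i-y_j=c_j(u_i-u_j)+(c_i-c_j)u_i$,
$$\int\|y_i-y_j\|^2\le\frac23\min\{\rho_i,\rho_j\}\|u_i-u_j\|^2+\frac83a^2\big(\sqrt{\rho_i}-\sqrt{\rho_j}\big)^2 .$$
Convexity gives $\psi_j(y_j)\le c_j\psi_j(u_j)$. Apply (2) to $\mathbf y(s)$, integrate, and use (7), (10), and (11):
$$\frac\lambda6\,\mathbb E\|u_{J_t}^t\|^2\le\frac{G_t}4+\frac{A_t}{3\sigma}+\frac{4a^2}{3\sigma}(\mathcal H_t-\mathcal H_{t+1}).$$

Suppose that $G\le\sigma a^2/(4S)$, so that $\delta\le a/2$. Summing over $t<S$, using (9), and dividing by $a^2$ gives
$$\frac{\lambda S}{24}\le\frac1{16}+\frac1{6\sigma}+\frac{4(\Lambda-1)}{3\sigma}<\frac{4\Lambda}{3\sigma}.$$
This contradicts the definition of $S$. Since $S\le33\Lambda/(\sigma\lambda)$, we conclude that $G>\sigma a^2/(4S)\ge\sigma^2\lambda a^2/(132\Lambda)$.

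**Step 4: Part 1) when $\lambda<\nu$.** Take $H=2S'\le4\Lambda/\nu\le S$ and $Y_t=E_t$. For $t\ge S'$, reversibility gives
$$|\rho_j^t-1|\le\frac{(1-\nu)^t}{\min_i\pi_i}\le\frac12 .$$
Therefore $Q(\mathbf u^t)\le G_t+A_t/\sigma$ by (7) and (10). Also $\|\mathbf u^t\|_\pi\ge a-\sqrt2\|U_t\|_{L^2}$. Summing (2) over $S'\le t<2S'$ gives

$$\frac{\lambda S'}2\Big(a-\sqrt2\max_{t\le H}\|U_t\|_{L^2}\Big)_+^2\le G+\frac1\sigma\sum_{t<H}A_t . \tag{12}$$

By (9), the right side is at most $5S'G/\sigma^2$. Since $\lambda S'\le2\Lambda$,
$$a\le\sqrt{\frac{4S'G}\sigma}+\sqrt{\frac{10G}{\sigma^2\lambda}}\le6\sqrt{\frac{\Lambda G}{\sigma^2\lambda}} .$$
Thus $G\ge\sigma^2\lambda a^2/(36\Lambda)$, which completes part 1).

**Step 5: Part 2).** Keep $H=2S'$ and $Y_t=E_t$, so that (12) holds. Now $\psi_i(y)\le\gamma_i\beta_i\|y\|^2/2$. Applying (2) to a vector with equal blocks gives $\lambda\le\nu/\Lambda$, and hence $\lambda S'\le2$.

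Take $y=V/(\gamma_i\beta_i)$ in (4) and use (3):
$$\|V\|^2\le\gamma_i\beta_i\Big(\sum_j\hat w_{ij}\|e_j\|^2-\|e^+\|^2\Big).$$
If $\beta_i=0$, then $V=0$ and this holds trivially.

The drift $V_t=\mathbb E[E_{t+1}-E_t\mid J_0,\dots,J_t]$ is exactly the vector $V$ of the corresponding update. Hence $\mathbb E\|V_t\|^2\le\nu G_t/\Lambda$ and $\sum_{t<H}\|V_t\|_{L^2}\le2\sqrt G$. Splitting $E_t-E_0$ into drift and martingale parts gives $\|U_t\|_{L^2}\le3\sqrt{G/\sigma}$.

Writing $U_{t+1}=(U_{t+1}-U_t)+U_t$ in (8),
$$\sum_tA_t\le\frac12\sum_tA_t+2\sum_t\mathbb E\|E_{t+1}-E_t\|^2+2\sum_t\mathbb E\langle V_t,U_t\rangle\le\frac12\sum_tA_t+\frac{14G}\sigma .$$
So the right side of (12) is at most $29G/\sigma^2$, and
$$a\le\sqrt{\frac{18G}\sigma}+\sqrt{\frac{58G}{\sigma^2\lambda S'}}\le14\sqrt{\frac G{\sigma^2\lambda S'}} .$$
Thus $G\ge\sigma^2\lambda S'a^2/200$. ∎

### C. Proof of Theorem 2

All implicit constants are absolute, and $T_0$ is sufficiently large. Set

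$$\varepsilon=\ln^{-2}L,\qquad q=\lceil\ln^6L\rceil,\qquad M=2TL,\qquad\delta=\frac\varepsilon{\sqrt{TL}},\qquad\theta=\delta T\le\varepsilon .$$

Let $\ell$ be the smallest odd integer that is at least $100\sqrt{qT}$.

**Step 1: The network and its regular paths.** The nodes are the points of the torus $\mathbb Z_\ell^q$, so $n=\ell^q$. The neighbors of $j$ are the $2^q$ points of $j+\{\pm1\}^q$. Let $A$ average over the neighbors, and take $W=(I+A)/2$ and $\alpha=\frac12$.

The eigenvalues of $A$ are products of numbers $\cos(2\pi k/\ell)$. Its second largest eigenvalue is therefore at most $\cos(\pi/\ell)\le1-2/\ell^2$, and the network is connected.

Call a path from $0$ *regular* if any two of its points that are $r$ steps apart have a squared Euclidean torus distance that

- lies in $[(1-\varepsilon)qr,(1+\varepsilon)qr]$ when $1\le r\le2T$;
- is at least $\frac32qT$ when $2T<r\le2L$.

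We show that a uniformly random path with $2L+M$ steps is regular with probability at least $\frac12$. Consider one pair of points. The coordinates of their displacement are independent copies of a sum $S_r$ of $r$ random signs.

For $r\le2T$, the variable $S_r/\sqrt r$ is sub-Gaussian with variance one. By Bernstein's inequality [18, Sec. 2.8], the unwrapped squared distance leaves the required interval with probability at most $2e^{-\Omega(\varepsilon^2q)}$. Inside that interval the distance is below $\ell/2$, so it equals the torus distance.

For $r>2T$, put $\vartheta=2\pi/\ell$ and $Y=1-\cos(\vartheta S_r)\ge0$. Then
$$\mathbb EY=1-\cos^r\vartheta\ge0.9\,T\vartheta^2 .$$
Since $0\le\cos2\vartheta\le\cos^4\vartheta$, we also have $\mathbb EY^2\le3(\mathbb EY)^2$. For $q$ independent copies of a nonnegative variable, the lower-tail bound of [19] states
$$\mathbb P\Big(\sum Y\le q\,\mathbb EY-t\Big)\le\exp\Big(-\frac{t^2}{2q\,\mathbb EY^2}\Big).$$
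The squared torus distance is at least $2\vartheta^{-2}\sum Y$. It is therefore at least $1.62\,qT$, except with probability $e^{-q/600}$.

A union bound over the $O(L^4)$ pairs proves the claim. Hence we can fix a regular path $v_0$ with $2L$ steps such that at least half of its $M$-step extensions are regular. Let $\mathcal T$ be the tree of regular extensions of $v_0$ by at most $M$ steps. The extensions by exactly $M$ steps are called *leaves*.

**Step 2: Vectors attached to paths.** Let $\mathcal Y$ have one complex coordinate, with unit vector $\xi_u$, for each path $u$ from $0$ with at most $2L+M$ steps. We regard $\mathcal Y$ as a real Euclidean space. Let $v[s]$ denote $v$ with its last $s$ steps removed. Define the profile

$$\chi_s=\sqrt s\quad(0\le s\le T),\qquad\chi_s=\sqrt T\Big(1-\frac{s-T}L\Big)_+\quad(s\ge T).$$

Then $\|\chi\|^2=\Theta(TL)$ and $\sum_s(\chi_{s+1}-\chi_s)^2=O(\ln T)$.

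For a node $j$, let $b(j)=\cos(2\pi j_1/\ell)$. For a path, $b$ is evaluated at its endpoint. For $v\in\mathcal T$, define

$$\omega(v)=\delta\sum_{s=1}^Tb(v[s]),\qquad\omega^+(v)=\delta\sum_{s=0}^{T-1}b(v[s]),$$
$$X(v)=e^{\mathrm i\omega(v)}\sum_s\chi_s\xi_{v[s]},\qquad Z(v)=e^{\mathrm i\omega^+(v)}\sum_s\chi_{s+1}\xi_{v[s]} .$$

Since $\chi_0=0$, every child $v'$ of $v$ has $X(v')=Z(v)$, and $\|X\|=\|Z\|=\|\chi\|$. Moreover $|\omega^+-\omega|\le2\delta$, so
$$\mathcal E:=\|Z-X\|^2=O(\ln T).$$
By regularity, the last $T$ steps of $v$ stay within distance $\sqrt{2qT}$ of its endpoint $j$. Both $\omega(v)$ and $\omega^+(v)$ are therefore within $\theta/10$ of $\theta b(j)$.

For a scalar $\kappa$, set
$$g(v)=Z(v)-\kappa X(v),\qquad p(v)=\kappa X(v)-\varepsilon g(v).$$
At $\kappa=1$, we have $\langle g,p\rangle=-(\frac12+\varepsilon)\mathcal E\le0$. At $\kappa=1-\mathcal E/\|\chi\|^2$, we have $\langle g,p\rangle=(\frac\kappa2-\varepsilon)\mathcal E\ge0$. Choose $\kappa=\kappa(v)$ between these two values so that $\langle g,p\rangle=0$. Then

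$$0\le1-\kappa=O\Big(\frac{\ln T}{TL}\Big),\qquad1-\kappa\le\frac1{2L},\qquad\|g\|^2\le\mathcal E,\qquad\|p-X\|=O\big(\varepsilon\sqrt{\ln T}\big). \tag{13}$$

Write $g_s(v)$ and $p_s(v)$ for the coordinates at $v[s]$. We have
$$e^{-\mathrm i\omega}p_s=(1+\varepsilon)\kappa\chi_s-\varepsilon e^{\mathrm i(\omega^+-\omega)}\chi_{s+1},$$
and $\chi_{s+1}\le2\chi_s$ for $s\ge1$. Consequently,

$$p_s(v)\in\mathcal W_j\quad(s\ge1),\qquad p_0(v)\in-\mathcal W_j, \tag{14}$$

where $\mathcal W_j\subset\mathbb C$ is the convex wedge of directions within $\theta/5$ of $\theta b(j)$.

**Step 3: The normal inequality.** We claim that

$$\langle g(v),p(v')\rangle\le0\qquad\text{whenever }v,v'\in\mathcal T\text{ end at the same node.} \tag{15}$$

For $v=v'$ this holds with equality. Otherwise, let $u=v[r]=v'[r']$ be their longest common initial segment. Then
$$\langle g(v),p(v')\rangle=\sum_{s\ge0}\langle g_{r+s}(v),p_{r'+s}(v')\rangle .$$
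The sum vanishes if $r>2L$ or $r'>2L$, so assume $r,r'\le2L$. Regularity excludes $r=0$ and $r'=0$.

*Case 1: $r<T$.* The two paths cover the same distance from the endpoint of $u$. Regularity therefore gives $r'\le2T$ and $|r'-r|\le3\varepsilon r$. If $r=1$, then $r'=1$ and $v=v'$. Thus $r\ge2$.

We have $|\omega(v)-\omega(v')|\le2\delta(r+r')$. On the shared coordinates, it follows from (13) that $p(v')-p(v)$ has norm at most
$$O\big(|r'-r|\sqrt{\ln T}\big)+O(\delta r\|\chi\|)+O\big(\varepsilon\sqrt{\ln T}\big)=O\big(\varepsilon r\sqrt{\ln T}\big).$$
Using $\langle g(v),p(v)\rangle=0$ and Cauchy–Schwarz,
$$\langle g(v),p(v')\rangle\le-\sum_{s<r}\langle g_s(v),p_s(v)\rangle+O(\varepsilon r\ln T).$$

For $1\le s<T$, we have $\chi_s(\chi_{s+1}-\chi_s)>0.4$, and so
$$\langle g_s,p_s\rangle\ge\kappa\chi_s\big(\chi_{s+1}-\chi_s-2\delta^2\chi_{s+1}\big)-\varepsilon|g_s|^2\ge\tfrac13-\varepsilon|g_s|^2 .$$
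Also $\langle g_0,p_0\rangle=-\varepsilon|g_0|^2$. Since $r-1\ge r/2$,
$$\langle g(v),p(v')\rangle\le-\frac r6+O\Big(\frac r{\ln L}\Big)<0 .$$

*Case 2: $r\ge T$.* For $s\ge T$, we have $\chi_{s+1}\le(1-1/L)\chi_s$. By (13), the real part of $e^{-\mathrm i\omega(v)}g_s(v)$ is at most $-\chi_s/(2L)$. Its imaginary part has modulus at most $2\delta\chi_s$.

By (14), each nonzero $p_{s'}(v')$ with $s'\ge1$ has direction within $\theta/3$ of $\omega(v)$. Since $\delta\theta=\varepsilon^2/L$,
$$\langle g_s(v),p_{s'}(v')\rangle\le\chi_s|p_{s'}(v')|\Big(-\frac1{4L}+\delta\theta\Big)\le0 .$$
This proves (15).

Let $C_j$ be the convex cone generated by the vectors $p(v)$ with $v\in\mathcal T$ ending at $j$, and let $C_j=\{0\}$ if there are none. Put
$$F_j(y)=\frac1{2\varepsilon}\operatorname{dist}^2(y,C_j).$$
For $t\ge0$, (15) and $\langle g,p\rangle=0$ show that $t\kappa X=t(p+\varepsilon g)$ projects onto $tp$. Hence, for $v$ ending at $j$,

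$$\nabla F_j\big(t\kappa X(v)\big)+t\kappa X(v)=tZ(v). \tag{16}$$

**Step 4: The costs and an ideal trajectory.** We add auxiliary coordinates so that the vectors needed at the leaves can be produced from the $n$ initial points. The decision variable is $x=(y,z)\in\mathcal Y\times\mathbb R^n$. Node $l$ starts at $(0,\mathbf 1_l)$, where $\mathbf 1_l$ is the $l$th unit vector.

Let $K=qM$, $\rho=2^{-q}\sqrt K$, and $c=\rho/(11K)$. Write $\hat X=X/\|\chi\|$ and $\hat Z=Z/\|\chi\|$.

There are at most $2^K$ leaves, and $\binom{2^q}K\ge2^K$. We can therefore give the leaves ending at each node $j$ distinct $K$-element sets $I_v\subset\mathcal N_j$. The unit vectors $\zeta_v=K^{-1/2}\sum_{l\in I_v}\mathbf 1_l$ of these leaves have pairwise inner products at most $1-1/K$. Define

$$o_v=\Big(c(\kappa\hat X+\hat Z),\ \frac{\rho-3c}2\zeta_v\Big),\qquad a_v=(-\hat Z,\zeta_v),\qquad t_v=\langle a_v,o_v\rangle\ge\frac{\rho-7c}2,$$
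$$\Pi_j=\{x:\langle a_v,x\rangle\le t_v\text{ for all leaves }v\text{ ending at }j\},$$
$$f_j(y,z)=F_j(y)+\tfrac12\|z\|^2+\tfrac12\operatorname{dist}^2\big((y,z),\Pi_j\big).$$

Each $f_j$ is convex and $\beta$-smooth with $\beta=1+1/\varepsilon$, and it attains its minimum value $0$ at $0$.

For distinct leaves $v,v'$ at the same node,
$$\langle a_{v'},o_v\rangle\le\Big(1-\frac1K\Big)\frac\rho2+2c=\frac{\rho-7c}2 .$$
Thus $o_v\in\Pi_j$, and $a_v$ is an outer normal there. Define
$$x(v):=o_v+ca_v=\Big(c\kappa\hat X,\ \frac{\rho-c}2\zeta_v\Big).$$
The last term of $f_j$ has gradient $ca_v$ at this point. Together with (16), this gives $\nabla f_j(x(v))+x(v)=(0,\rho\zeta_v)$. Equivalently,

$$x(v)=\operatorname{prox}_{f_j}\Big(2^{-q}\sum_{l\in I_v}x_l^0\Big)\qquad\text{for a leaf }v\text{ ending at }j. \tag{17}$$

For every other $v\in\mathcal T$ ending at $j$, define recursively

$$x(v)=\operatorname{prox}_{f_j}\Big(2^{-q}\sum_{v'\in\mathcal T\text{ child of }v}x(v')\Big). \tag{18}$$

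Every point with $\|y\|\le c$ and $\|z\|\le\rho/4$ lies in $\Pi_j$. Induction using (16) therefore shows that (18) halves the averaged $z$-component, and that $x(v)$ has $y$-component $\eta(v)\hat X(v)$, where
$$\eta(v)=\kappa(v)\,2^{-q}\sum_{v'}\eta(v')\in[0,c].$$
At least half of the $M$-step extensions of $v_0$ are leaves. By (13),

$$\|x(v_0)\|\ge\frac c2\Big(1-O\Big(\frac{\ln T}{TL}\Big)\Big)^{M+1}\ge cT^{-O(1)}\ge4^{-q}\ge\frac2n . \tag{19}$$

**Step 5: Quadratic growth.** We have $P(0)=0$ and
$$P(\mathbf x)\ge\sum_jF_j(y_j)+\tfrac12\langle\mathbf y,(I-A)\mathbf y\rangle+\tfrac12\sum_j\|z_j\|^2 .$$

Fix a coordinate $u$ of $\mathcal Y$. If $u$ ends at $j$, regularity shows that $p(u)$ is the only generator of $C_j$ that can involve $\xi_u$. Otherwise, by (14), the $u$-coordinates of all generators lie in $\mathcal W_j$. In either case, the $u$-coordinates of vectors in $C_j$ lie in $\mathcal S_j=\mathcal W_j\cup(-\mathcal W_j)$. Hence
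$$F_j(y)\ge\tfrac12\sum_u\operatorname{dist}^2(y_u,\mathcal S_j).$$

We can thus treat each coordinate separately. Let $(y_j)$ now be complex numbers with mean $\bar y$ and variance $\Sigma=\frac1n\sum_j|y_j-\bar y|^2$. Step 1 gives
$$\Sigma\le\frac{\ell^2}{2n}\langle\mathbf y,(I-A)\mathbf y\rangle .$$

At least a quarter of the nodes have $b(j)\ge\frac12$, and at least a quarter have $b(j)\le-\frac12$. The axes of two wedges from different groups differ in angle by between $\theta$ and $2\theta$, and each wedge has half-width $\theta/5$. For one of the two groups, every node therefore satisfies $\operatorname{dist}(\bar y,\mathcal S_j)\ge\theta|\bar y|/8$. It follows that
$$\frac{\theta^2|\bar y|^2}{256}\le2\Sigma+\frac2n\sum_j\operatorname{dist}^2(y_j,\mathcal S_j).$$
Since $\frac1n\sum_j|y_j|^2=|\bar y|^2+\Sigma$, summing over the coordinates gives
$$P(\mathbf x)\ge\Omega\Big(\frac{\theta^2}{\ell^2}\Big)\|\mathbf x\|^2=\Omega\Big(\frac{\varepsilon^2}{qL}\Big)\|\mathbf x\|^2 .$$
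So $\mathbf x^\star=0$ and $R=1$.

Choose $\gamma=1/(2\beta+2)=\Theta(\varepsilon)$. Then $\sigma=\frac12$, and $\hat W=(1-\gamma)I+\gamma A$ has nonnegative eigenvalues. We obtain a growth constant $\Omega(\varepsilon^3/(qL))$ and a spectral gap $\Omega(\varepsilon/(qT))$. These exceed the stated $\lambda$ and $\nu$. The bounds on $\ln n=q\ln\ell$ are immediate.

Now suppose $L=T$. Vectors in $C_j$ can involve $\xi_u$ only if $j$ is within distance $2\sqrt{qT}\le\ell/50$ of the endpoint of $u$. For each $u$, at least half of the nodes are farther away. At such a node, $F_j$ is $|y_u|^2/(2\varepsilon)$ plus a convex function of the other coordinates. For this set $\mathcal F$ of nodes,
$$\tfrac12|\bar y|^2\le2\Sigma+\frac2n\sum_{j\in\mathcal F}|y_j|^2 .$$
So $P$ is a convex function plus a quadratic form with smallest eigenvalue $\Omega(\ell^{-2})$, which exceeds $\lambda/\gamma$. This proves part 1).

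**Step 6: The schedule.** Suppose node $j$ updates repeatedly while reading the same neighbor values, whose average is $\bar x$. Then (1) becomes
$$x^+=\operatorname{prox}_{\gamma m}\big((1-\gamma)x+\gamma\bar x\big),$$
where $m$ is the current model. Let $x^\circ=\operatorname{prox}_{f_j}(\bar x)$, $e=x-x^\circ$, and $e^+=x^+-x^\circ$. As in (4),
$$\langle(1-\gamma)e-e^+,e^+\rangle\ge-\tfrac{\gamma\beta}2\|e^+-e\|^2 .$$
Because $\gamma\beta\le1-\gamma$, this gives $(1+\gamma)\|e^+\|^2\le(1-\gamma)\|e\|^2$.

All iterates have norm at most $1$. Hence there is an $N_0$, independent of the models, such that $N_0$ or more such updates end within $\epsilon_0=1/(n(M+2))$ of $x^\circ$. Call such a run a *task*. By Lemma 1, we can enlarge $N_0$ so that $N_0$ or more synchronous iterations from $\mathbf x^0$ bring every node within $\epsilon_0$ of $0$.

Let all nodes update at every iteration, so that $B=0$. Divide time into phases of length $N=(|\mathcal T|+1)N_0$. Phase $0$ is synchronous. In phase $t=1,\dots,M+1$, node $j$ performs one task for each $v\in\mathcal T$ that ends at $j$ and extends $v_0$ by $M+1-t$ steps. The values read in this task are as follows.

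- If $v$ is a leaf, it reads $x_l^0$ from each $l\in I_v$.
- Otherwise, for each child $v'\in\mathcal T$, it reads the output of task $v'$ from the neighbor at which $v'$ ends. That output was computed in phase $t-1$.
- From every remaining neighbor $l$, it reads $x_l^{tN}$.

The node spends the rest of the phase on one more task, in which it reads $x_l^{tN}$ from every neighbor. After phase $M+1$, the schedule is synchronous.

The map $\operatorname{prox}_{f_j}$ is nonexpansive and fixes $0$. Induction using (17) and (18) shows two things. Each node ends phase $t$ within $(t+1)\epsilon_0$ of $0$, and each task $v$ in phase $t$ ends within $(t+1)\epsilon_0$ of $x(v)$.

By (19), the output of task $v_0$ has norm at least $1/n$. All delays are at most $D=2N-1$, and this output appears at an iteration
$$k\ge(M+1)N\ge TL(D+1).$$
This proves part 2). ∎

### D. Proof of Theorem 3

Let $\eta=1/(4(D+1))$, and keep $\hat W$, $\psi_i$, and $Q$ as defined for the original step-sizes. The shortened step-sizes also satisfy Assumption 3, so all errors have norm at most $R$. In this proof, norms and inner products are weighted by $\pi$.

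Put $\Delta^k=\mathbf e^{k+1}-\mathbf e^k$, with $\Delta^k=0$ for $k<0$, and $Q_k=Q(\mathbf e^k)$. The update reads
$$\Delta^k=-\eta\big(\mathbf V^k+(I-\hat W)\mathbf e^k+\mathbf r^k\big),\qquad r_i^k=\sum_{j\ne i}\hat w_{ij}\big(x_j^k-x_j^{s_{ij}^k}\big).$$
Here the blocks $V_i^k=\gamma_i(g_i-g_i^\star)$, with $g_i\in\partial(m_i^k+h_i)(x_i^{k+1})$, satisfy (4). Since $\hat W$ is nonexpansive,
$$\|\mathbf r^k\|^2\le D\sum_{t=k-D}^{k-1}\|\Delta^t\|^2 .$$

By (4) and Assumption 3, for every $\mathbf y$,
$$Q_{k+1}\le Q(\mathbf y)+\|\Delta^k\|^2-\langle\Delta^k/\eta+\mathbf r^k,\ \mathbf e^{k+1}-\mathbf y\rangle .$$
Take $\mathbf y=(1-s)\mathbf e^k$ with $s=\eta\lambda/5$. Convexity, Young's inequality, and $\eta\le\frac14$ give
$$Q_{k+1}\le(1-s)Q_k+\frac{5s^2}{4\eta}\|\mathbf e^k\|^2-\frac{\|\Delta^k\|^2}{4\eta}+2\eta\|\mathbf r^k\|^2 .$$
Using (2) and writing $\varrho=1-\eta\lambda/10$, we obtain
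$$Q_{k+1}\le\varrho\,Q_k-\frac{\|\Delta^k\|^2}{4\eta}+2\eta D\sum_{t=k-D}^{k-1}\|\Delta^t\|^2 .$$
Multiply by $\varrho^{-k-1}$ and sum over $k$. Since $8\eta^2D^2\le\frac12\le\varrho^D$, every $\|\Delta^t\|^2$ has a nonpositive total coefficient. Hence $Q_k\le\varrho^kQ_0$. ∎
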